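# On Learning Programs with Embedded Implications from Entailment Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under cryptographic assumptions, Horn clauses extended with embedded implications cannot be learned efficiently from interpretations. We show that embedded implication has the opposite effect when the learner may use it in its questions. Suppose that the teacher says whether the target intuitionistically entails a formula, which may contain new variables. Then propositional N-Prolog programs, Harrop formulas and $Horn^{\supset}$ programs (read as Horn theories) are exactly learnable in deterministic polynomial time, given a size bound, *without equivalence queries*. These queries may be PSPACE-hard to answer. For ordinary Horn programs, if queries may share subformulas, we need no new variables, no size bound and no hard queries. With classical entailment, exponentially many queries are necessary.

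## 1 Introduction

An exact learning algorithm in Angluin's model [1] usually asks two kinds of questions. A membership query only requires a yes or a no. An equivalence query requires the teacher to inspect a complete hypothesis and to produce a counterexample. The second kind is often indispensable: without it, even monotone DNF formulas need exponentially many queries [1].

Angluin, Frazier and Pitt [2] learned Horn formulas from interpretations with both kinds of queries. Frazier and Pitt [7] did the same from *entailment*, where a membership query asks whether the target implies a clause. Later algorithms for multivalued dependencies [11] and for ontologies [12] also use equivalence queries. Sampling can replace these queries, but then the result is only approximate [1, 3]. Bshouty et al. [4] exactly learn all circuits in randomized polynomial time from subset and superset queries. Classical entailment, however, supplies only the superset queries.

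In logic programming, Horn clauses have been extended with goals $D\supset G$, which ask for a proof of $G$ with the help of a local module $D$. In N-Prolog [8] and in Miller's language [14] all implications are intuitionistic. The language $Horn^{\supset}$ combines intuitionistic and classical implication. Gaintzarain, Hermo and Navarro [9] asked whether the result of [2] extends to $Horn^{\supset}$. They found that translating these programs into Horn programs may cost exponentially many clauses. They also found that, under cryptographic assumptions, the programs are not predictable with membership queries.

In [9] the target uses local modules, but the learner can only ask about interpretations. Our aim is to find out what happens when the learner can use local modules too. With intuitionistic entailment as the only kind of query, we obtain three results.

- Given a bound of $s$ bits on the target, and using new variables in the queries, one can learn N-Prolog programs, consistent Harrop formulas and $Horn^{\supset}$ programs in polynomial time. The learner asks at most $3s+3$ queries and returns a *shortest* equivalent program (Theorem 2 and Corollary 1).
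- In the same protocol, an arbitrary propositional theory is learnable in time polynomial in the size bound, the number of variables and the number of its prime components (Theorem 3).
- Horn programs are learnable in polynomial time without new variables or a size bound, provided that queries may share subformulas. The teacher also needs only polynomial time (Theorem 4). Thus the equivalence queries of [2, 7] can be eliminated.

As far as we know, these are the first exact learners for these classes that use entailment alone. The starting point is that a program entails a disjunction only if it entails a disjunct [10]. We compress the disjunction of half of all candidate programs into one short query, and perform a binary search. The compression builds on Statman's encoding of quantified Boolean formulas [15], and on the use of a new variable to express disjunction, as in [9]. Using a teacher as a computational oracle is an idea found in [4].

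The first two results let the teacher decide PSPACE-hard questions. For N-Prolog this is already the case for atomic queries [15], but for $Horn^{\supset}$ it is a much stronger teacher than the one in [9]. Our results therefore do not conflict with the hardness theorem proved there.

Sections 2 and 3 introduce the learning model and the languages. Section 4 shows that several nearby protocols need exponentially many queries. Section 5 contains the general learning theorems, and Section 6 treats Horn programs. Section 7 concludes.

## 2 Learning preliminaries

A *signature* $\Sigma$ is a finite set of variables. The $\Sigma$-*formulas* are built from $\Sigma$, $\top$ and $\bot$ with $\wedge$, $\vee$ and $\supset$. We write $A\vdash B$ for intuitionistic consequence and $A\equiv B$ for equivalence.

A formula is written as a list of *lines*. Each line is a variable, a constant, or a connective applied to two earlier lines, and the last line is the formula itself. Its *size* is the number of bits in the list. This allows subformulas to be shared, although only the queries of Section 6 need sharing.

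### 2.1 Representation classes

For each signature, a *representation class* specifies a set of binary strings called *names*. Each name $u$ has a finite set $Ax(u)$ of $\Sigma$-formulas as axioms. Their conjunction is the *theory* $Th(u)$. There may be exponentially many axioms.

**Definition 1.** *A representation class is a* PSPACE class *if the size of each axiom of $u$ is polynomially bounded in $|\Sigma|+|u|$, and the predicates "$u$ is a name", "$A\in Ax(u)$" and "$Th(u)\vdash Th(u')$" are decidable in polynomial space.*

We use the following characterization of polynomial space.

**Proposition 1.** [6] *For every PSPACE predicate $L$ there are a polynomial $p$ and a polynomial-time predicate $M$ such that $L(x)$ holds if and only if $\exists z_1\forall z_2\exists z_3\cdots M(x,z)$, with $p(|x|)$ Boolean quantifiers.*

### 2.2 Learning from entailment alone

Let $T$ be the target theory. An *entailment query* is a formula $Q$, and its answer says whether $T\vdash Q$. Variables of $Q$ outside $\Sigma$ are called *local*. No counterexample is returned. The learner must write each query down, and receives the answer in one step.

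**Definition 2.** *A class is* learnable from entailment alone *if there is a deterministic algorithm with the following property. Given $\Sigma$, a bound $s$, and entailment queries to $Th(u)$ for an unknown name $u$ with $|u|\le s$, it outputs a name of an equivalent theory in time polynomial in $|\Sigma|+s$.*

## 3 The programming languages

### 3.1 The syntax

The goals and programs of $Horn^{\supset}$ are given by

$$G::=v\mid G\wedge G\mid D\supset G,\qquad\qquad D::=v\mid G\to v\mid D\wedge D,$$

where $\to$ is classical implication. Replacing $\to$ by $\supset$ gives propositional N-Prolog. More generally, an *N-program* is any formula built from variables and $\top$ with $\wedge$ and $\supset$.

A *Harrop formula* is one in which every $\vee$ lies inside the antecedent of an implication. A *Horn program* is a conjunction of clauses $I\supset v$, where a set $I$ of variables stands for its conjunction.

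A query is *shallow* if it has the form $D\supset g$, where $g$ is a variable and $D$ is a conjunction of clauses $B\supset v$. Each body $B$ must be a conjunction of variables and of implications $v'\supset v''$ between variables. Shallow queries are N-Prolog goals.

### 3.2 The model semantics

A *Kripke model* is a finite partially ordered set of worlds. Each world has a *valuation*, its set of true variables, and valuations grow along the order. The connectives $\wedge$ and $\vee$ are evaluated at the current world. A world $w$ *forces* $A\supset B$ if every $w'\ge w$ that forces $A$ also forces $B$. Throughout, "above" means $\ge$.

Forcing persists upwards, and $A\vdash B$ holds exactly when every world forcing $A$ forces $B$ [5]. A Horn program is forced throughout a model exactly when every valuation is a classical model of it. Between Horn programs, classical and intuitionistic consequence coincide, since both are given by forward chaining.

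A $Horn^{\supset}$ program $P$ is evaluated in the model of all subsets of $\Sigma$, with $\to$ evaluated at the current world. Let $Models(P)$ be the set of worlds forcing $P$. By [9, Corollary 1], this is the set of classical models of a Horn program $\widehat P$. We let $Ax(P)$ consist of all Horn clauses over $\Sigma$ that are true in $Models(P)$. Then $Th(P)\equiv\widehat P$, but the size that counts for the learner is that of $P$.

**Definition 3.** *A formula $T$ is* prime *if $T\nvdash\bot$ and $T\vdash A\vee B$ always implies $T\vdash A$ or $T\vdash B$.*

**Lemma 1.** *N-programs, consistent Harrop formulas and $Horn^{\supset}$ programs form PSPACE classes of prime theories.*

*Proof.* Consistent Harrop formulas are prime [10]. N-programs, and in particular Horn programs, are Harrop formulas. They are consistent because they hold when all variables are true.

In the first two classes each formula is its own only axiom. Intuitionistic consequence is in PSPACE [15], and sharing can be removed by naming each line with a new variable. For $Horn^{\supset}$, the recursive definition of forcing can be evaluated in polynomial space, and $Th(P)\vdash Th(P')$ is equivalent to $Models(P)\subseteq Models(P')$. ∎

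We shall also use a form of the standard double negation translation. Fix $b\in\Sigma$ and a Kripke model over $\Sigma$. A world is *terminal* if it is maximal among those that do not force $b$. A formula $A$ *expresses* a Boolean function $\varphi$ on $\Sigma\setminus\{b\}$ if, for every world $w$,

$$w\text{ forces }A\iff \varphi\text{ holds at the valuation of every terminal world above }w.$$

**Lemma 2.** *The formula $b$ expresses $0$, and $(v\supset b)\supset b$ expresses $v$. If $A$ and $B$ express $\varphi$ and $\psi$, then $A\wedge B$ and $A\supset B$ express $\varphi\wedge\psi$ and $\varphi\to\psi$.*

*Proof.* A world fails to force $b$ exactly when there is a terminal world above it. By persistence, $(v\supset b)\supset b$ fails at $w$ exactly when some terminal world above $w$ forces $v\supset b$. A terminal world forces $v\supset b$ exactly when it omits $v$. The case of conjunction is immediate.

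A terminal world forces $A$ exactly when it satisfies $\varphi$, and likewise for $B$ and $\psi$. So if $w$ forces $A\supset B$, every terminal world above $w$ satisfies $\varphi\to\psi$. Conversely, assume the latter, and let $w'\ge w$ force $A$. All terminal worlds above $w'$ satisfy $\varphi$, hence $\psi$, and so $w'$ forces $B$. ∎

Consequently, every Boolean circuit $\varphi$ can be converted gate by gate into an N-program $\varphi^b$, written with sharing, that expresses $\varphi$ in every model.

## 4 Trying to learn with classical entailment

We first identify three protocols in which equivalence queries cannot be avoided. In each of them, entailment turns out to be a classical superset query. The adversary below, and the targets in part (a) of Theorem 1, are essentially those of Angluin [1].

**Lemma 3.** *Let $\mathcal Y\subseteq\mathcal X$, and let $T_\tau$, for $\tau\in\mathcal Y$, be pairwise inequivalent targets. Suppose that each query $Q$ determines a set $S_Q\subseteq\mathcal X$ such that the answer for $T_\tau$ is yes exactly when $\mathcal X\setminus\{\tau\}\subseteq S_Q$. Then a deterministic learner needs at least $|\mathcal Y|-1$ queries in the worst case.*

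*Proof.* If $\mathcal X\setminus S_Q=\{\tau\}$ with $\tau\in\mathcal Y$, the adversary answers no, which excludes only $T_\tau$. In every other case all targets give the same answer. After fewer than $|\mathcal Y|-1$ queries, two targets remain. ∎

**Theorem 1.** *In each of the following cases, a deterministic learner needs at least $2^n-1$ entailment queries, whatever their size.*

*(a) The targets are Horn programs with $n+1$ clauses over $2n+1$ variables. Queries are arbitrary, but entailment is read classically or in the semantics of $Horn^{\supset}$. The same bound holds for intuitionistic queries $D\supset g$ in which $D$ is a Horn program.*

*(b) The targets are N-programs with $O(n)$ connectives. Queries are N-programs without local variables.*

*(c) The targets are formulas with $O(n)$ connectives, each equivalent to a disjunction of $2^n-1$ prime formulas. Queries are arbitrary.*

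*Proof.* (a) Let $P_0$ consist of the clauses $p_i\wedge q_i\to b$ for $1\le i\le n$, and let $\mathcal X$ be its set of models. Let $\mathcal Y$ consist of the sets that choose exactly one of $p_i,q_i$ for each $i$ and omit $b$. Adding $\tau\to b$ to $P_0$ removes just the model $\tau$. This is the target $T_\tau$. Take as $S_Q$ the members of $\mathcal X$ all of whose extensions by local variables satisfy $Q$, and apply Lemma 3. When $D$ is Horn, the intuitionistic and classical answers to $D\supset g$ coincide.

(b) Let $V$ have $n$ variables, let $\Sigma=V\cup\{b\}$, and let $\mathcal X=\mathcal Y=\mathcal P(V)$. Put

$$\chi_\tau=\bigwedge_{v\in\tau}v\wedge\bigwedge_{v\in V\setminus\tau}(v\supset b),\qquad T_\tau=(\chi_\tau\supset b)\wedge\bigwedge_{v\in V}\big(((v\supset b)\supset b)\supset v\big).$$

In a Kripke model of $T_\tau$, each $v$ is equivalent to $(v\supset b)\supset b$. By Lemma 2, every N-program $Q$ over $\Sigma$ expresses its own classical truth function with $b=0$. Let $S_Q$ be the set where that function is true. No terminal world has valuation $\tau$, so $\mathcal X\setminus\{\tau\}\subseteq S_Q$ implies $T_\tau\vdash Q$. The converse holds because every other subset of $V$ is a one-world model of $T_\tau$.

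(c) Keep $\mathcal X$ and $\mathcal Y$, and define $\chi_\tau$ with $\bot$ in place of $b$. Put

$$T_\tau=(\chi_\tau\supset\bot)\wedge\bigwedge_{v\in V}(v\vee(v\supset\bot))\ \equiv\ \bigvee_{I\ne\tau}\chi_I .$$

Each $\chi_I$ is a consistent Harrop formula, hence prime. Take $S_Q=\{I\mid\chi_I\vdash Q\}$. ∎

*Example 1.* One embedded implication per clause defeats the targets of part (a). Let $D$ consist of $b\supset g_n$ and the clauses

$$(p_i\supset g_i)\supset g_{i-1},\qquad (q_i\supset g_i)\supset g_{i-1}\qquad(1\le i\le n).$$

The query $D\supset g_0$ asks whether *some* choice of one variable from each pair yields $b$. If we delete the clause containing $p_i$, it asks whether $q_i\in\tau$. So $n$ shallow queries find $\tau$.

## 5 Prime theories are learnable from entailment alone

The proof has two stages. First we generalize Example 1, so that a short query can stand for an exponentially large formula. Then we order the candidate theories in a way that permits binary search.

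Fix a number $\ell$ of lines. An *instruction* for line $i$ is a variable of $\Sigma$, a constant, or a connective together with two line numbers smaller than $i$. A *scheme* consists of quantifiers $Q_1,\dots,Q_r\in\{\exists,\forall\}$ and a Boolean circuit with $r$ inputs. The circuit has an output $o$, and an output $z_{i,c}$ for each line $i$ and each instruction $c$ that the scheme permits there. On every input, exactly one $z_{i,c}$ is true for each $i$.

An input $\alpha\in\{0,1\}^r$ thus describes a formula $F_\alpha$. Put $E_\alpha=F_\alpha$ if $o$ is true on $\alpha$, and $E_\alpha=\bot$ otherwise. For $|\alpha|=i<r$, put

$$E_\alpha=\begin{cases}E_{\alpha0}\vee E_{\alpha1}&\text{if }Q_{i+1}=\exists,\\ E_{\alpha0}\wedge E_{\alpha1}&\text{if }Q_{i+1}=\forall.\end{cases}$$

The *value* of the scheme is $E_\varepsilon$, where $\varepsilon$ is the empty string.

**Lemma 4.** *From a scheme with value $E$ one can construct, in polynomial time, a query $\Gamma$ such that for every $\Sigma$-formula $T$,*

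$$T\vdash\Gamma\iff T\vdash E.$$

*If the scheme permits neither $\vee$ nor $\bot$ as an instruction, then $\Gamma$ can be taken shallow.*

*Proof.* Introduce local variables $x_{i,0},x_{i,1}$ for $1\le i\le r$, together with $g_0,\dots,g_r$, $y_1,\dots,y_\ell$ and $e$. For a string $\alpha$, let $[\alpha]=\{x_{i,\alpha_i}\mid i\le|\alpha|\}$. By De Morgan's laws, rewrite the circuit as a monotone circuit in the variables $x_{i,d}$. Regard its gates, including its outputs, as further local variables. The query is $\Gamma=D\supset g_0$, where $D$ consists of four groups of clauses.

1. For $1\le i\le r$: if $Q_i=\exists$, the clauses $(x_{i,d}\supset g_i)\supset g_{i-1}$ for $d=0,1$; if $Q_i=\forall$, the clause $((x_{i,0}\supset g_i)\wedge(x_{i,1}\supset g_i))\supset g_{i-1}$.
2. The Horn clauses that derive each gate from its inputs.
3. For each line $i$ and permitted instruction $c$, the formulas $(e\wedge z_{i,c}\wedge A_c)\supset y_i$ and $(e\wedge z_{i,c}\wedge y_i)\supset A_c$. Here $A_c=c$ for a variable or constant, and $A_c=y_j\circ y_k$ if $c$ applies $\circ$ to lines $j$ and $k$.
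4. The clause $(o\wedge(e\supset y_\ell))\supset g_r$.

Without $\vee$ and $\bot$, the query becomes shallow after splitting conjunctive heads, deleting clauses with head $\top$, and rewriting $B\supset(y_j\supset y_k)$ as $(B\wedge y_j)\supset y_k$.

($\Longleftarrow$) We prove $D\wedge[\alpha]\wedge E_\alpha\vdash g_{|\alpha|}$ by downward induction on $|\alpha|$.

Let $|\alpha|=r$. If $o$ is false on $\alpha$, then $E_\alpha=\bot$ and the claim is trivial. Otherwise, group 2 derives $o$ and the true outputs $z_{i,c}$. Under the assumption $e$, group 3 makes each $y_i$ equivalent to line $i$ of $F_\alpha$. Hence $E_\alpha$ yields $e\supset y_\ell$, and clause 4 yields $g_r$.

Let $|\alpha|=i-1$. By induction, $D\wedge[\alpha]\wedge E_{\alpha d}\vdash x_{i,d}\supset g_i$ for $d=0,1$. Group 1 now gives the claim, by cases if $Q_i=\exists$. For $\alpha=\varepsilon$ we obtain $E\vdash\Gamma$.

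($\Longrightarrow$) Suppose $T\nvdash E$. Take a model $K$ whose least world $w_0$ forces $T$ but not $E$. Call a string $\alpha$ of length at most $r$ *bad* if $w_0$ forces $E_\beta$ for no prefix $\beta$ of $\alpha$, including $\alpha$ itself. The empty string is bad. A bad string of length $i-1<r$ has two bad children if $Q_i=\exists$, and at least one if $Q_i=\forall$.

Build a model $K'$ from the bad strings, ordered by prefix. Strictly above each bad $\alpha$ of length $r$, place a separate copy $K_\alpha$ of $K$. Give every string the $\Sigma$-valuation of $w_0$. Every string lies below a complete copy of $K$. An induction on formulas therefore shows that strings force the same $\Sigma$-formulas as $w_0$. In particular, $T$ is forced throughout $K'$.

Interpret the local variables as follows.

- At a string $\alpha$, and throughout $K_\alpha$ if $|\alpha|=r$, the true variables $x_{i,d}$ are those of $[\alpha]$. The gates take the values that the monotone circuit computes from them.
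- The variable $e$ is true exactly in the copies.
- The variable $y_i$ is false at all strings. In $K_\alpha$ it is true where line $i$ of $F_\alpha$ is forced.
- The variable $g_i$ is false exactly at the strings of length at most $i$.

These valuations grow along the order. Group 2 holds by construction. Group 3 holds in each copy by the choice of the $y_i$, and its bodies are false at the strings.

The head $g_{i-1}$ of a clause in group 1 is false only at a string $\beta$ of length at most $i-1$. Extend $\beta$ to a bad string $\alpha$ of length $i-1$. Each bad child $\alpha d$ forces $x_{i,d}$ and not $g_i$, so $x_{i,d}\supset g_i$ fails at $\beta$. This applies to both values of $d$ if $Q_i=\exists$, and to at least one if $Q_i=\forall$. In either case the body fails at $\beta$.

Finally, $g_r$ is false only at a string $\beta$. Extend it to a bad $\alpha$ of length $r$. Either $o$ is false at $\alpha$, or the least world of $K_\alpha$ forces $e$ and not $y_\ell$. So the body of clause 4 fails at $\beta$.

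Thus $\varepsilon$ forces $T\wedge D$ but not $g_0$, and $T\nvdash\Gamma$. ∎

As a special case, let every $E_\alpha$ with $|\alpha|=r$ be $\top$ or $\bot$, according to the predicate $M$ of Proposition 1. Then one shallow query decides an instance of any fixed PSPACE predicate, and all consistent targets give the same answer. We call such queries *computational*.

Now fix a PSPACE class, $\Sigma$ and $s$. A name of length at most $s$ is *canonical* if it is the first name of its theory, up to equivalence, in the order by length and then lexicographically. Let $N$ be the number of canonical names. Then $N<2^{s+1}$.

**Lemma 5.** *The canonical names can be listed as $u_1,\dots,u_N$ so that:*

*(a) $Th(u_j)\vdash Th(u_i)$ implies $i\le j$.*

*(b) The number $N$ and the map $i\mapsto u_i$ are computable in polynomial space.*

*(c) From $t\le N+1$ and a list $L$ of positions, one can construct in polynomial time a query $\Gamma(t,L)$ such that, for every $\Sigma$-formula $T$,*

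$$T\vdash\Gamma(t,L)\iff T\vdash\bigvee\{Th(u_i)\mid i\ge t\text{ or }i\in L\}.$$

*This query is shallow if all axioms of the class are N-programs.*

*Proof.* Define the *weight* of a canonical name as the number of canonical names whose theories it entails. Sort by increasing weight, breaking ties lexicographically. A strictly stronger theory has strictly greater weight, which proves (a). Canonicity, weights and positions can all be computed by enumerating names and keeping counters of $s+1$ bits. This proves (b).

For (c), pad names $u$ and candidate axioms $A$ to fixed polynomial lengths. Apply Proposition 1 to the predicates

$$\text{“}u=u_i\text{ for some }i\text{ with }i\ge t\text{ or }i\in L\text{”}\qquad\text{and}\qquad\text{“}A\notin Ax(u)\text{”},$$

taking $Ax(u)=\emptyset$ when $u$ is not a name. We obtain prefixes $\mathbf Qz$ and $\mathbf Q'z'$, with polynomial-time predicates $M(u,z)$ and $M'(u,A,z')$. Consider the scheme with prefix $\exists u\,\mathbf Qz\,\forall A\,\mathbf Q'z'$ and

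$$E_{u,z,A,z'}=\begin{cases}\bot&\text{if }M\text{ is false},\\ \top&\text{if }M\text{ and }M'\text{ are true},\\ A&\text{otherwise}.\end{cases}$$

The first case is implemented by the output $o$. If all axioms are N-programs, we permit only the instructions of N-programs. A string $A$ that does not encode a permitted formula is read as $\top$. Formulas are padded to a common number of lines by conjoining the last line with itself. The circuit can be constructed in polynomial time.

Fix $u$ and $z$ with $M$ true. The block $\mathbf Q'z'$ has a value equivalent to $\top$ if $A\notin Ax(u)$, and to $A$ otherwise. So the block $\forall A$ yields $Th(u)$. When $M$ is false it yields $\bot$. Hence the block $\mathbf Qz$ yields $Th(u)$ if $u$ satisfies the first predicate, and $\bot$ otherwise. The value of the scheme is therefore equivalent to the required disjunction, and Lemma 4 applies. ∎

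**Theorem 2.** *Every PSPACE class of prime theories is learnable from entailment alone, using local variables. The learner outputs a shortest name of the target after at most $3s+3$ queries. At most $\lceil\log_2N\rceil$ of them are not computational, and no deterministic learner can improve this number in the worst case. If all axioms are N-programs, all queries are shallow.*

*Proof.* Let the target be $T\equiv Th(u_j)$. Since $T$ is prime, $T\vdash\Gamma(t,\emptyset)$ holds exactly when $T\vdash Th(u_i)$ for some $i\ge t$. By Lemma 5(a),

$$T\vdash\Gamma(t,\emptyset)\iff j\ge t.$$

The learner obtains the $s+1$ bits of $N$ by computational queries. It finds $j$ by binary search, with at most $\lceil\log_2N\rceil\le s+1$ queries. It then obtains $u_j$, padded to $s+1$ bits, by computational queries.

For the lower bound, there are $N$ inequivalent targets, each query has two possible answers, and computational queries distinguish no targets. ∎

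Together with Lemma 1 this gives our main result.

**Corollary 1.** *N-programs, consistent Harrop formulas and $Horn^{\supset}$ programs are learnable from entailment alone, using local variables. In each case the learner finds a shortest equivalent member of the class. For N-programs and $Horn^{\supset}$ programs, shallow queries suffice.*

For $Horn^{\supset}$, the running time is polynomial in $|\Sigma|$ and the bound on $P$, even when every Horn translation of $P$ is exponential.

We next remove the assumption of primality. The *width* of a consistent formula is the least $k$ such that it is equivalent to a disjunction of $k$ prime formulas. The following lemma uses the usual argument of adding a new least world.

**Lemma 6.** *Every consistent formula $T$ has finite width $k$. Moreover, $T$ is equivalent to a disjunction of $k$ prime formulas, each a conjunction of subformulas of $T$.*

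*Proof.* Call $\Delta$ a *type* if it is the set of subformulas of $T$ forced at some world that forces $T$. Then $T\in\Delta$, and $T$ is equivalent to the disjunction of $\bigwedge\Delta$ over all types.

We claim that $\bigwedge\Delta$ is prime. It is consistent. Suppose that it entails neither $A$ nor $B$. Take countermodels to both entailments, refuting them at their least worlds, and a third model whose least world has type $\Delta$. Below their disjoint union add a world $w$ whose true variables are those in $\Delta$.

By persistence, every subformula of $T$ forced at $w$ belongs to $\Delta$. The converse follows by induction, and only the case $C\supset C'\in\Delta$ needs comment. This implication holds at all the old worlds. If $w$ forces $C$, then $C\in\Delta$, so $C'\in\Delta$ and $w$ forces $C'$. Hence $w$ forces $\bigwedge\Delta$ but not $A\vee B$, which proves the claim.

So the width $k$ is finite. Let $T\equiv T_1\vee\dots\vee T_k$ with each $T_j$ prime. Each $T_j$ entails $\bigwedge\Delta_j$ for some type $\Delta_j$, and $\bigwedge\Delta_j$ entails $T$. Therefore $T\equiv\bigvee_j\bigwedge\Delta_j$. ∎

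**Theorem 3.** *Given $\Sigma$ and $s$, and using entailment queries with local variables, one can learn every consistent formula of size at most $s$ and unknown width $k$ in time polynomial in $|\Sigma|+s+k$.*

*Proof.* The $k$ formulas of Lemma 6 have at most $2s$ lines each. Apply Lemma 5 to the class of all formulas, with a polynomial size bound large enough to include them. Let $t_1<\dots<t_k$ be the positions of their canonical names. Since $k$ is minimal, none of these formulas entails another.

Suppose that $L=\{t_1,\dots,t_j\}$ is known, starting with $j=0$. The target entails a disjunction exactly when each of its $k$ prime components entails some disjunct. Hence $\Gamma(t,L)$ is answered yes exactly when $j=k$ or $t\le t_{j+1}$. A binary search for the largest such $t\le N+1$ either finds $t_{j+1}$, or returns $N+1$ and shows that $j=k$. At the end, the learner recovers the $k$ names by computational queries and outputs their disjunction. ∎

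An inconsistent target is recognized by the single query $\bot$. By Theorem 1(c), some targets of width at most $k$ require $k$ queries.

## 6 Horn programs are learnable in their own signature

The preceding learners use local variables and delegate much computation to the teacher. For Horn programs we can avoid both. The variables of the target itself will play the role of the $g_i$.

Fix a Horn program $H$, to be thought of as a hypothesis, and a variable $b\in\Sigma$. Write $\Sigma=\{a_1,\dots,a_{n+1}\}$ with $a_{n+1}=b$. Let $cl(I)$ be the least model of $H$ containing $I$. Let $\mathcal F$ be the set of models of $H$ that omit $b$, and assume that $X_0=cl(\emptyset)$ belongs to $\mathcal F$.

We arrange $\mathcal F$ in the tree that is used to enumerate closed sets in Close-by-One [13]. For $X\in\mathcal F$, put $X_{<i}=X\cap\{a_1,\dots,a_{i-1}\}$. Call $i\le n$ a *generator* of $X$ if $a_i\in X\setminus cl(X_{<i})$. Let $seq(X)$ list the generators in increasing order, followed by $n+1$. A *node* is a nonempty prefix of some $seq(X)$. For a sequence $\pi$, write $cl(\pi)=cl(\{a_i\mid i\in\pi\})$.

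**Lemma 7.** *Let $X\in\mathcal F$, and let $\pi i$ be a prefix of $seq(X)$. Then $cl(\pi)$ belongs to $\mathcal F$, omits $a_i$, and has $\pi$ as its list of generators. If $i=n+1$, then $cl(\pi)=X$. Nodes can be recognized in polynomial time.*

*Proof.* A member $a_h$ of $X$ whose index is not a generator already belongs to $cl(X_{<h})$. By induction on $h$, it follows that $cl(X_{<h})$ is the closure of the generators smaller than $h$. Thus $Y=cl(\pi)$ equals $cl(X_{<i})$. This set is contained in $X$, omits $a_i$, and equals $X$ when $i=n+1$.

Since $Y_{<i}=X_{<i}$, the sets $X$ and $Y$ have the same generators below $i$. Since $Y=cl(Y_{<i})$, it has no others.

To test whether a nonempty sequence $\rho$ is a node, compute the closure $Y$ of its entries other than $n+1$. Then check that $b\notin Y$ and that $\rho$ is a prefix of $seq(Y)$. ∎

In particular, $seq(X)$ determines $X$. For $j\le n$, let $\mathcal F_j$ consist of the members of $\mathcal F$ whose sequence starts with $j$. These sets partition $\mathcal F\setminus\{X_0\}$. For $1\le i<k\le n+1$, consider the following properties of a set $X$:

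- $C_j$: $X\in\mathcal F_j$;
- $S_{ik}$: $X\in\mathcal F$, and $k$ comes immediately after $i$ in $seq(X)$;
- $R_{ik}$: $X\in\mathcal F$, and $seq(X)$ has a prefix $\rho$ ending in $i$ such that $\rho k$ is a node.

All three are decidable in polynomial time, so circuits for them can be constructed from $H$ in polynomial time. Using the translation that follows Lemma 2, define

$$D=\bigwedge_{1\le i<k\le n+1}\Big(\big(R_{ik}^b\wedge(S_{ik}^b\supset a_k)\big)\supset a_i\Big),\qquad\Gamma_j=(D\wedge C_j^b)\supset a_j .$$

These are N-programs over $\Sigma$. The next lemma shows that a countermodel to $\Gamma_j$ must contain every member of $\mathcal F_j$.

**Lemma 8.** *Let $T$ be a Horn program over $\Sigma$ that has $X_0$ as a model, and let $\mathcal F_j\neq\emptyset$. Then $T\vdash\Gamma_j$ if and only if some member of $\mathcal F_j$ is not a model of $T$.*

*Proof.* ($\Longrightarrow$) Suppose that all members of $\mathcal F_j$ are models of $T$. Take as worlds the nodes that start with $j$, ordered by prefix, and give $\pi i$ the valuation $cl(\pi)$. By Lemma 7, all valuations belong to $\mathcal F_j\cup\{X_0\}$. So $T$ is forced everywhere and $b$ nowhere. The terminal worlds are the nodes $seq(X)$ with $X\in\mathcal F_j$, and $seq(X)$ has valuation $X$.

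We check that $D$ is forced. Let a world $\sigma$ force $R_{ik}^b$ and not $a_i$. Choose a terminal world above $\sigma$. It has a prefix $\rho$ ending in $i$ such that $\rho k$ is a node. If $\rho$ were a proper prefix of $\sigma$, then $\sigma$ would force $a_i$. Hence $\sigma$ is a prefix of $\rho$. The world $\rho k$ lies above $\sigma$, forces $S_{ik}^b$, and omits $a_k$. So $\sigma$ does not force the body of the clause for $i,k$.

The least world $j$ therefore forces $T$, $D$ and $C_j^b$, but not $a_j$. Thus $T\nvdash\Gamma_j$.

($\Longleftarrow$) Suppose that $T\nvdash\Gamma_j$. Take a world $w$ of some model that forces $T$, $D$ and $C_j^b$, but not $a_j$. For each node $\rho$ starting with $j$, we find a world $w_\rho\ge w$ with two properties:

1. $w_\rho$ does not force $a_i$, where $i$ is the last entry of $\rho$;
2. every terminal world above $w_\rho$ has a valuation $X\in\mathcal F$ such that $\rho$ is a prefix of $seq(X)$.

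For the node $j$, take $w$. Suppose that $w_\rho$ is given, that $\rho$ ends in $i$, and that $\rho k$ is a node. By property 2, $w_\rho$ forces $R_{ik}^b$. It forces $D$ and not $a_i$, so it does not force $S_{ik}^b\supset a_k$. Choose $w_{\rho k}\ge w_\rho$ that forces $S_{ik}^b$ and not $a_k$. Both properties hold for this world.

Now let $X\in\mathcal F_j$ and $\rho=seq(X)$. By property 1, $w_\rho$ does not force $b$, so there is a terminal world above it. By property 2, the valuation of that world is $X$. The world forces $T$, and hence $X$ is a model of $T$. ∎

**Theorem 4.** *Horn programs are exactly learnable from entailment queries alone, in time polynomial in $|\Sigma|$ and the number of clauses of the target. No size bound is required. The queries are N-programs over $\Sigma$, written with sharing. Each can be answered in polynomial time from the target and the Horn program from which the query was built.*

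*Proof.* The algorithm of [2] learns a Horn formula $T$ in polynomial time without a size bound. It asks whether interpretations are models of $T$. It also proposes Horn formulas $H$ and, unless $H$ is equivalent to $T$, receives an interpretation on which they differ. We simulate both kinds of queries.

The queries $I\supset v$, for $v\in\Sigma$, give the least model of $T$ containing $I$. In particular, they decide whether $I$ is a model.

Let $H$ be proposed. If $H$ has a clause with no positive literal, then $\Sigma$ is a counterexample. Otherwise, ask whether $T$ entails each clause $I\supset v$ of $H$. If some answer is no, the least model of $T$ containing $I$ is a counterexample.

It remains to search for a model of $H$ that is not a model of $T$. Such a model omits some variable $b$. For each $b\notin cl(\emptyset)$, run the following procedure, starting from the proposed $H$.

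1. If $X_0$ is not a model of $T$, return $X_0$.
2. Ask $\Gamma_j$ for every $j$ with $\mathcal F_j\ne\emptyset$. If all answers are no, stop. By Lemma 8, there is no counterexample omitting $b$.
3. Otherwise, choose a $j$ with answer yes. Replace $H$ by
$$H_j=H\wedge a_j\wedge\bigwedge_{i<j,\ a_i\notin X_0}(a_i\supset b)$$
and return to step 1.

A set $X\in\mathcal F$ belongs to $\mathcal F_j$ exactly when $a_j$ is the first variable of $X\setminus X_0$. So the models of $H_j$ that omit $b$ are precisely the members of $\mathcal F_j$, and by Lemma 8 they include a counterexample. The least model grows strictly in each round, so there are at most $n+1$ rounds. If no $b$ yields a counterexample, the proposed hypothesis is equivalent to $T$.

The teacher answers Horn queries by forward chaining. By Lemma 8, the answer to $\Gamma_j$ is yes exactly when, for some clause $I\supset v$ of $T$, the least model of $H_j$ containing $I$ omits both $v$ and $b$. This too can be checked in polynomial time. ∎

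By Theorem 1(b), this result does not extend from Horn programs to all N-programs.

## 7 Conclusions

We have shown that programs with embedded implications can be learned exactly, in polynomial time and without equivalence queries, when the teacher decides intuitionistic entailment for queries with local variables. For N-Prolog and $Horn^{\supset}$ programs, a local module with one level of embedded implication suffices, whereas a local Horn module does not. For Horn programs, the equivalence queries of the classical algorithm can be replaced by easily answered entailment queries in the original signature, written with sharing.

These results concern entailment, so they do not settle the two closing questions of [9], which concern interpretations. They suggest two further questions. Can the sharing of subformulas in Theorem 4 be avoided? Can queries with unrestricted disjunction make local variables unnecessary for all N-programs?
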